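\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Throughput-Smoothness Trade-offs of Linear Streaming Codes for Every Feedback Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming receiver can use a packet only after all earlier ones have arrived, and protecting the oldest missing packet costs throughput. We study this trade-off for a stored stream sent over a point-to-point memoryless erasure channel with feedback every $d$ slots. Joshi, Kochman and Wornell gave an achievable trade-off between throughput and inter-delivery exponent, and proved it optimal among their time-invariant schemes for $d=2,3$. We find the exact trade-off, for every $d$, among linear schemes that split each packet into $K$ symbols and apply a predetermined sequence of codes to the unseen symbols. For $K=1$ it is the known curve, and for $K\ge2$ the gap to capacity is $K$ times smaller. With packets of order $d\log d$ bits, any fixed positive exponent below the maximum can be guaranteed in every block at a gap of order $1/d$, where the known codes leave a gap of constant order. The leading constant is optimal even among non-linear schemes, provided the information carried by a block does not depend on past erasures. Finally, for fully adaptive linear schemes, we determine the best throughput for every feasible finite-mean distribution of the number of blocks between deliveries. These results disprove a conjecture that time-sharing between time-invariant schemes is optimal.
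\end{abstract}

\section{Introduction}

\subsection{Motivation}
When an application consumes packets in order, one lost packet stalls all those behind it. A source that learns of each loss at once can repeat exactly the packet that is needed. A source that hears from the receiver only once every $d$ slots must decide in advance how much protection to give the oldest missing packet. More protection makes long stalls rarer, but most of it turns out to be redundant.

To judge a streaming code we need to know how much of this redundancy is unavoidable. The answer depends on whether the source may code over parts of packets, and on whether it may change its code during a stall. We quantify the effect of both choices.

\subsection{Previous Work}
The model is due to Joshi, Kochman and Wornell \cite{jkw15,jkw14}. They compare the throughput $\tau$ with the exponent $\lambda$ of the waiting time for an in-order delivery. For success probability $p=1-q$, their result for block-wise feedback \cite[Theorem~3]{jkw15} is that the points
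\begin{equation}
(\tau,\lambda)=\Big(p-\frac{ap-1+q^a}{d},\ -\frac ad\log q\Big),\qquad a=1,\dots,d, \label{eq:jkw}
\end{equation}
are achievable. They prove optimality among their time-invariant schemes for $d=2,3$ by enumeration \cite[Lemma~2]{jkw15}, and report numerical evidence of near-optimality for larger $d$. They also conjecture that time-sharing between these schemes matches any coding scheme \cite[Conjecture~2]{jkw14}. We know of no later converse for general $d$, and no improvement of \eqref{eq:jkw}.

Other work analyzes the in-order delay of particular codes \cite{cloud,karzand} and designs policies that add redundancy in response to delayed feedback \cite{garrido,cohen}. Sahai \cite{sahai} showed that reacting to feedback can greatly improve delay exponents. Roozbehani and Polyanskiy \cite{rp} give converses for partial recovery by linear erasure codes, under a bit error rate criterion. None of these determines the trade-off considered here.

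We borrow several tools. Seen packets come from Sundararajan, Shah and M\'edard \cite{ssm}. Spreading urgent data over a small part of every packet is the idea of priority encoding transmission, due to Albanese et al.\ \cite{pet}. Our non-linear converse averages entropies over subsets, as in Han's inequality \cite{han} and the converses for priority encoding \cite{pet,bs}. Our linear converse uses Harris's correlation inequality \cite{harris}.

\subsection{Our Contributions}
We first prove a sharp inequality between the redundancy in a linearly coded block and the probability that the block misses a given symbol. It yields the exact trade-off for all $d$ among non-adaptive linear schemes with $K$ symbols per packet (Theorem~\ref{thm:sched}). The corner points are
\begin{equation}
(\tau,\lambda)=\Big(p-\frac{ap-1+q^a}{Kd},\ -\frac ad\log q\Big),\qquad a=1,\dots,d. \label{eq:new}
\end{equation}
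The case $K=1$ settles the question left open in \cite{jkw15}, over a larger class of codes. Every $K\ge2$ strictly improves \eqref{eq:jkw} for $a\ge2$.

We then require the exponential bound on stalls to hold from every block boundary, with no prefactor. For fixed $0<\lambda<-\log q$ and long enough packets, the best throughput is
\[
p-\frac{p-r}{rd}+O\Big(\frac{\log d}{d^2}\Big),\qquad\text{where } r<p \text{ and } D(r\|p)=\lambda .
\]
The converse covers every scheme, linear or not, whose information per block does not depend on past erasures (Theorem~\ref{thm:strict}). Under the same requirement, the throughput in \eqref{eq:jkw} stays bounded away from $p$ as $d$ grows.

Finally, we allow arbitrary adaptation to the feedback. For linear schemes we find the best throughput for each feasible finite-mean distribution of stall lengths, measured in blocks (Theorem~\ref{thm:adapt}). In particular, the conjecture of \cite{jkw14} fails for every $d\ge2$, even without splitting packets.

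\subsection{Organization}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:nonadapt} and~\ref{sec:adapt} treat non-adaptive and adaptive schemes, and Section~\ref{sec:concl} discusses consequences and open problems. The appendix contains the longer proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Source and Channel Model}
The packets $s_1,s_2,\dots$ are independent and uniform on a finite alphabet $\mathcal A$ with at least two letters. They are stored at the source in advance. In each slot the source sends one letter of $\mathcal A$. It is received with probability $p\in(0,1)$ and erased otherwise, independently of everything else. A packet is \emph{decoded} when the receiver's observations determine it. It is \emph{delivered} as soon as it and all earlier packets are decoded.

Logarithms are natural. We write $q=1-p$, $\Lambda=-\log q$, and
\[
D(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{q}.
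\]

\subsection{Feedback Model}
Slots are grouped into blocks of length $d<\infty$. After block $j$ the source learns the set $X_j\subseteq\{1,\dots,d\}$ of slots received in that block. A transmitted letter may depend on the stream, the feedback so far, and a random seed. The seed is known at both ends and is independent of the stream and the channel. Throughout, $S$ is a binomial$(d,p)$ random variable.

\subsection{Notions of Packet Decoding}
\begin{defn}[$K$-linear Schemes]
Let $\mathcal A=\F^K$ for a finite field $\F$, and read the stream as a sequence of symbols $z_1,z_2,\dots$ in $\F$, with $K$ per packet. A slot then consists of $K$ \emph{lanes}, which are erased together. A scheme is $K$-linear if each lane carries a finite linear combination of symbols, with coefficients determined by the seed and the feedback.
\end{defn}

Combining whole packets, as in \cite{jkw15}, is the case $K=1$. Let $U$ be the span of the coefficient vectors received so far, and let $e_i$ be the $i$th unit vector. Then $z_i$ is decoded if and only if $e_i\in U$.

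\begin{defn}[Seen Symbols]
The symbol $z_i$ is seen if some vector of $U$ has its last non-zero entry in position $i$. A block is \emph{productive} if it decodes the first symbol that was unseen when the block began.
\end{defn}

Gaussian elimination shows that exactly $\dim U$ symbols are seen, and that $z_1,\dots,z_m$ are all decoded if and only if they are all seen. Hence the first unseen symbol lies in the first undelivered packet.

No non-zero vector of $U$ is supported on unseen positions. So if a subspace $U'$ is supported on unseen positions and $z_i$ is unseen, then
\begin{equation}
\dim(U+U')=\dim U+\dim U',\qquad e_i\in U+U'\iff e_i\in U'. \label{eq:fresh}
\end{equation}
By counting, the seen positions of $U+U'$ are those of $U$ together with those of $U'$.

\begin{defn}[Scheduled Schemes]
A $K$-linear scheme is scheduled if in block $j$ it applies a coefficient matrix $\mathbf G_j$ to the ordered list of symbols unseen at the start of the block. The matrices may depend on the seed but not on the feedback. The scheme is \emph{time-invariant} if they all equal one fixed matrix.
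\end{defn}

The time-invariant schemes of \cite{jkw15} are scheduled schemes with $K=1$ and staircase-shaped matrices. Time-sharing between them, deterministically or at random as in \cite{jkw15,jkw14}, also gives scheduled schemes.

\subsection{Throughput and Delay Metrics}
\begin{defn}[Throughput and Inter-delivery Exponent \cite{jkw15}]
Let $I_n$ be the number of packets delivered by slot $n$, and $T_1$ the slot of the first delivery. The throughput $\tau$ is the constant to which $I_n/n$ converges in probability. The inter-delivery exponent is
\[
\lambda=\liminf_{n\to\infty}-\frac1n\log\Pr(T_1>n).
\]
\end{defn}

Since $\Pr(T_1>n)\ge q^n$, every scheme has $\lambda\le\Lambda$.

\begin{defn}[Failure Probability and Waste]
In a $K$-linear scheme, condition on the seed and on the feedback before block $j$. The failure probability $F_j$ is the probability that block $j$ is not productive. The waste $W_j$ is $Kdp$ minus the expected increase of $\dim U$ in block $j$.
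\end{defn}

We have $W_j\ge0$ and $q^d\le F_j\le1$. After $n$ blocks, $KI_{nd}\le\dim U\le Knd$. Taking expectations and using bounded convergence gives
\begin{equation}
\tau\le p-\frac1{Kd}\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\E W_j. \label{eq:tau}
\end{equation}
The next lemma shows that, for our constructions, the delivered prefix keeps pace with $\dim U$.

\begin{lem}\label{lem:thpt}
Suppose each block of a $K$-linear scheme involves only the first $L$ unseen symbols, for a constant $L$. Suppose that, almost surely, the fraction of productive blocks has a positive limit and the average increase of $\dim U$ per block tends to a constant $\rho$. Then the decoded prefix grows almost surely at $\rho$ symbols per block, so $\tau=\rho/(Kd)$.
\end{lem}
\begin{proof}
A symbol that becomes seen was among the first $L$ unseen symbols. After $L$ more productive blocks it therefore belongs to the decoded prefix. Fix $0<\epsilon<1$. Almost surely, for all large $n$, there are $L$ productive blocks after block $\lfloor(1-\epsilon)n\rfloor$ and up to block $n$. The prefix length after block $n$ then lies between the values of $\dim U$ after these two blocks. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$.
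\end{proof}

\section{Non-adaptive Streaming}\label{sec:nonadapt}
We begin with a bound for one block and then apply it to scheduled schemes. Section~\ref{sec:strict} considers a stronger smoothness requirement.

\subsection{Structure of a Single Block}
\begin{defn}[Repetition Codes]
For $0\le a\le d$, the code $\R_a$ sends the first unseen symbol in lane $1$ of the first $a$ slots. The other $Kd-a$ positions of the block carry the second, third, and later unseen symbols, uncoded and once each.
\end{defn}

By \eqref{eq:fresh}, $\R_a$ has failure probability $q^a$. Only repeated receptions of the first symbol are redundant, so its waste is
\[
w_a=ap-1+q^a .
\]
For $K=1$ and $a\ge1$, it is an uncoded version of the code behind \eqref{eq:jkw}.

We need two interpolations of these values. Let $w(y)$, for $0\le y\le d$, be the piecewise linear function through the points $(a,w_a)$. It is convex and non-decreasing, because $w_{a+1}-w_a=p(1-q^a)$. For $q^d\le F\le1$ let
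\begin{equation}
\psi(F)=\max_{a\in\{0,\dots,d-1\}}\ell_a(F),\qquad \ell_a(F)=ap-(q^{-a}-1)F. \label{eq:psi}
\end{equation}
Since $\ell_{a+1}(F)-\ell_a(F)=p(1-F/q^{a+1})$, we have $\psi=\ell_a$ on $[q^{a+1},q^a]$. Thus $\psi$ is the piecewise linear function through the points $(q^a,w_a)$. It is convex and non-increasing.

\begin{lem}[Cost of Protecting One Symbol]\label{lem:block}
In any block of any $K$-linear scheme, over any finite field, the failure probability $F$ and the waste $W$ satisfy
\[
W\ \ge\ \psi(F)\ \ge\ w(\log_qF).
\]
\end{lem}

The proof is in the appendix. Its idea is that a slot which often supplies the symbol when it is missing must be redundant at least as often when the symbol is already known.

\subsection{General Block-wise Feedback}
\begin{thm}[Optimal Trade-off of Scheduled Schemes]\label{thm:sched}
Fix $d\ge1$, $K\ge1$, a finite field $\F$, and a real $\alpha\in[1,d]$. The largest throughput of a scheduled $K$-linear scheme with $\lambda\ge\alpha\Lambda/d$ is
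\[
\tau=p-\frac{w(\alpha)}{Kd}.
\]
For integer $\alpha$ it is attained by using $\R_\alpha$ in every block.
\end{thm}

As $w(1)=0$, exponents below $\Lambda/d$ cost no throughput. The theorem therefore describes the entire trade-off.

\begin{proof}
\textbf{Achievability.} In block $j$ use $\R_{a_j}$, where $a_j=\lfloor j\alpha\rfloor-\lfloor(j-1)\alpha\rfloor$. Each $a_j$ is $\lfloor\alpha\rfloor$ or $\lceil\alpha\rceil$, and their average tends to $\alpha$. Hence the average waste tends to $w(\alpha)$. By \eqref{eq:fresh}, the rank increase and productivity of block $j$ depend only on $X_j$. The strong law of large numbers and Lemma~\ref{lem:thpt} give the stated throughput.

Any $K$ productive blocks complete a packet. So if $n\ge K$ consecutive blocks deliver nothing, all of them outside some set of $K-1$ are unproductive. Any $n$ consecutive $a_j$ sum to at least $n\alpha-1$. Whatever the past, the union bound gives
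\begin{equation}
\Pr(\text{no delivery in the next $n$ blocks})\le n^{K-1}q^{\,n\alpha-1-(K-1)d}. \label{eq:tail}
\end{equation}
Also $\Pr(T_1>nd)\ge q^{\lfloor n\alpha\rfloor}$. Thus $-\frac1n\log\Pr(T_1>n)$ converges to $\alpha\Lambda/d$.

\textbf{Converse.} In a scheduled scheme, \eqref{eq:fresh} shows that $F_j$ and $W_j$ depend only on $\mathbf G_j$, and hence only on the seed. Write $F_j=q^{y_j}$ and $\bar y_n=\frac1n\sum_{j\le n}\E y_j$. Nothing is delivered before the first productive block, so Jensen's inequality gives
\[
\Pr(T_1>nd)\ge\E\, q^{y_1+\dots+y_n}\ge q^{n\bar y_n}.
\]
Therefore $\liminf_n\bar y_n\ge\alpha$. Lemma~\ref{lem:block} and the convexity of $w$ give $\frac1n\sum_{j\le n}\E W_j\ge w(\bar y_n)$. Since $w$ is continuous and non-decreasing, \eqref{eq:tau} completes the proof.
\end{proof}

\begin{rem}
The deterministic schedule matters between corner points. Choosing a code independently in each block, as in the proof of \cite[Lemma~1]{jkw15}, averages the failure probabilities rather than their logarithms, and gives a smaller exponent.
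\end{rem}

\subsection{Guarantees in Every Block}\label{sec:strict}
For $K\ge2$ the bound \eqref{eq:tail} has a prefactor, which the exponent ignores. We now show that splitting packets still helps when no prefactor is allowed.

\begin{defn}[Sustained Exponent]
A scheme sustains $\lambda$ if, for all $j\ge0$, all $k\ge1$, and every value of $(X_1,\dots,X_j)$, the conditional probability of no delivery in blocks $j+1,\dots,j+k$ is at most $e^{-\lambda kd}$.
\end{defn}

The codes behind \eqref{eq:jkw} sustain their inter-delivery exponents, so they can be compared directly with the following two-level priority encoding \cite{pet}.

\begin{defn}[Spread Code]
Let $K\le d\le|\F|$. Encode the first $K$ unseen symbols with a Reed--Solomon code of length $d$ and dimension $K$, and send the codeword in lane $1$. The other lanes carry the following unseen symbols, uncoded and once each.
\end{defn}

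For the converse we need a notion of non-adaptivity that applies to non-linear encoders. Let $O_j$ denote the letters received in block $j$, and measure entropy in base $|\mathcal A|$.

\begin{defn}[Oblivious Schemes]
A scheme is oblivious if, for each $j$, the new information
\[
J_j=H\big(O_j\mid O_1,\dots,O_{j-1},X_j,\text{seed},\ (X_1,\dots,X_{j-1})=\mathbf x\big)
\]
is the same for all past erasure patterns $\mathbf x$.
\end{defn}

Every scheduled $K$-linear scheme is oblivious, with $J_j=dp-\E W_j/K$.

\begin{thm}[Cost of a Sustained Exponent]\label{thm:strict}
Fix $0<\lambda<\Lambda$, and let $r\in(0,p)$ solve $D(r\|p)=\lambda$.
\begin{enumerate}
\item[(a)] For every $d$, using the spread code in each block, with $K=\lfloor rd\rfloor+1$ and $|\F|\ge d$, sustains $\lambda$ and gives
\[
\tau\ge p-\frac{p-r}{rd}-\frac{e^{-\lambda d}}{d}.
\]
\item[(b)] As $d\to\infty$, every oblivious scheme that sustains $\lambda$, linear or not, has
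\[
\tau\le p-\frac{p-r}{rd}+O\Big(\frac{\log d}{d^2}\Big).
\]
The implied constant depends only on $p$ and $\lambda$, and not on the alphabet.
\end{enumerate}
\end{thm}

The proof is in the appendix. Part (a) uses packets of order $d\log d$ bits. For comparison, $w(y)\ge py-1$, so by Theorem~\ref{thm:sched} a scheduled $K$-linear scheme with exponent $\lambda$ has
\[
p-\tau\ge\frac1K\Big(\frac{p\lambda}{\Lambda}-\frac1d\Big).
\]
Within that class, combining whole packets leaves a gap of constant order, and a gap of order $1/d$ requires $K=\Omega(d)$.

\begin{exmp}
Let $p=0.6$ and $d=20$. The code of \cite{jkw15} with $a=10$ has throughput $0.350$, and a block delivers nothing with probability $1.05\times10^{-4}$. The spread code with $K=4$ has throughput $0.500$, and a block delivers nothing with probability at most $\Pr(S\le3)<4.8\times10^{-5}$.
\end{exmp}

\section{Adaptive Streaming}\label{sec:adapt}
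We now consider all $K$-linear schemes. Their coefficients may depend on the entire feedback history and may involve seen symbols. Such a scheme could give special treatment to $s_1$, so $T_1$ alone no longer describes its smoothness. We use the long-run distribution of stall lengths.

\subsection{General Throughput-Smoothness Trade-offs}
\begin{defn}[Stall Profile]
Define the age $A_j$ by $A_1=0$, with $A_{j+1}=0$ if block $j$ delivers a packet and $A_{j+1}=A_j+1$ otherwise. A profile is a non-negative sequence $u=(u_k)_{k\ge0}$ with $u_0=1$ and $\mu=\sum_ku_k<\infty$. A scheme has profile $u$ if
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Pr(A_j=k)=\frac{u_k}{\mu}\qquad\text{for every }k\ge0.
\]
\end{defn}

For example, if the gaps between delivering blocks are independent copies of a random variable $N$ with finite mean, then $u_k=\Pr(N>k)$ and $\mu=\E N$. The definition itself does not require independence.

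\begin{thm}[Optimal Trade-off of Adaptive Linear Schemes]\label{thm:adapt}
Fix $d$, $K$ and $\F$. Some $K$-linear scheme has profile $u$ if and only if $q^du_k\le u_{k+1}\le u_k$ for all $k$. In that case the supremum of the throughputs of such schemes is
\[
p-\frac{\Psi(u)}{Kd},\qquad\text{where}\quad \Psi(u)=\frac1\mu\sum_{k\ge0}u_k\,\psi\Big(\frac{u_{k+1}}{u_k}\Big).
\]
For $K=1$ it is attained by choosing among $\R_0,\dots,\R_d$ with probabilities that depend only on the age.
\end{thm}

\subsection{Cost of an Exponential Tail}
Theorem~\ref{thm:adapt} shows how the benefit of adaptation depends on the prefactor allowed in the tail bound. The theorem and the next corollary are proved in the appendix.

\begin{coro}\label{cor:pref}
Let $1<\alpha\le d$, $\lambda=\alpha\Lambda/d$ and $C\ge1$. Let $\tau^*(C)$ be the supremum of the throughputs of $K$-linear schemes that have a profile with $u_k\le Ce^{-\lambda kd}$ for all $k$. Then $\tau^*(1)=p-\psi(q^\alpha)/(Kd)$, and
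\[
\frac{p^2}{2}\,(2C)^{-1/(\alpha-1)}\ \le\ Kd\,\big(p-\tau^*(C)\big)\ \le\ \frac{\psi(q^\alpha)}{q}\,C^{-1/(\alpha-1)}.
\]
\end{coro}

With $C=1$, adaptation cannot improve the corner points \eqref{eq:new}. As $C$ grows, the gap to capacity vanishes like $C^{-1/(\alpha-1)}$.

\begin{exmp}[A Counterexample to the Time-sharing Conjecture]
Let $K=1$, $d\ge2$ and $m\ge1$. Use $\R_1$ while the age is below $m$, and $\R_d$ otherwise. The gaps between delivering blocks are independent, with $u_k=q^k$ for $k\le m$ and $u_k=q^{m+d(k-m)}$ for $k\ge m$. In particular $\lambda=\Lambda$. This is the scheme constructed for Theorem~\ref{thm:adapt}, and $\mu\ge1/(1-q^d)$, so
\[
\tau=p-\frac{w_d\,q^m}{d\mu(1-q^d)}\ge p-\frac{q^mw_d}{d}.
\]
By Theorem~\ref{thm:sched}, time-sharing between the schemes of \cite{jkw15} gives at most $p-w_d/d$ at this exponent. Since $w_d>0$, this disproves \cite[Conjecture~2]{jkw14}, with time-sharing independent of the feedback as it is in that paper.
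\end{exmp}

\section{Concluding Remarks}\label{sec:concl}

\subsection{Major Implications}
The trade-off of \cite{jkw15} is optimal for every feedback period among scheduled schemes that combine whole packets. Removing either restriction improves it. Splitting packets into $K$ symbols divides the gap to capacity by $K$. Adapting to the age makes the gap arbitrarily small at any exponent up to $\Lambda$, at the price of the prefactor in Corollary~\ref{cor:pref}.

\subsection{Future Perspectives}
Our converses do not cover schemes that are both non-linear and non-oblivious. Theorem~\ref{thm:strict} is sharp to first order in $1/d$, and the exact optimum for a given $d$ is open. Sustained exponents and profiles count whole blocks, so the distribution of shorter stalls needs a separate analysis. Multicast with block-wise feedback also remains to be studied.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:block}]
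We use Harris's inequality \cite{harris}: if $\mathcal B$ and $\mathcal D$ are increasing events of finitely many independent bits, then $\Pr(\mathcal B\cap\mathcal D)\ge\Pr(\mathcal B)\Pr(\mathcal D)$.

Condition on the seed and the earlier feedback. This fixes the initial span $U_0$, the unit vector $e\notin U_0$ of the first unseen symbol, and the $K$ coefficient vectors of each slot. Let $U_t$ be the span after $t$ slots of the block, and put
\[
\phi_t=\Pr(e\notin U_t),\qquad h_t=1-\phi_t/\phi_{t-1}.
\]
Then $\phi_0=1$ and $\phi_d=F$. Also $0\le h_t\le p$, since an erased slot changes nothing.

Let $\mathcal D_t$ be the event $e\in U_{t-1}$. Let $\mathcal B_t$ be the event that the $K$ vectors of slot $t$ are linearly dependent modulo $U_{t-1}+\F e$. Both are increasing events of the reception indicators of the first $t-1$ slots. Hence
\begin{equation}
\Pr(\mathcal B_t\cap\mathcal D_t)\ge(1-\phi_{t-1})\Pr(\mathcal B_t),\qquad
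\Pr(\mathcal B_t\setminus\mathcal D_t)\le\phi_{t-1}\Pr(\mathcal B_t). \label{eq:harris}
\end{equation}

Suppose $e\in U_t\setminus U_{t-1}$. Then slot $t$ was received, and a non-trivial combination of its vectors equals $e$ modulo $U_{t-1}$. So $\mathcal B_t\setminus\mathcal D_t$ occurred. This shows $\phi_{t-1}h_t\le p\Pr(\mathcal B_t\setminus\mathcal D_t)$, and \eqref{eq:harris} gives
\begin{equation}
h_t\le p\Pr(\mathcal B_t). \label{eq:hazard}
\end{equation}

On $\mathcal B_t\cap\mathcal D_t$ the vectors of slot $t$ are dependent modulo $U_{t-1}$ itself. Receiving that slot then raises the dimension by at most $K-1$. Using \eqref{eq:harris}, \eqref{eq:hazard} and $\phi_{t-1}h_t=\phi_{t-1}-\phi_t$, we get
\begin{equation}
W\ge\sum_{t=1}^dp\Pr(\mathcal B_t\cap\mathcal D_t)\ge\sum_{t=1}^d(1-\phi_{t-1})h_t=\sum_{t=1}^dh_t-1+F. \label{eq:sumh}
\end{equation}

Write $F=q^{a+\theta}$ with $a\in\{0,\dots,d-1\}$ and $\theta\in[0,1]$. Write $h_t=1-q^{v_t}$. The vector $v$ lies in the polytope $\{v\in[0,1]^d:\sum_tv_t=a+\theta\}$. Each vertex has $a$ entries equal to $1$, one further entry equal to $\theta$, and the rest equal to $0$. The concave function $\sum_t(1-q^{v_t})$ is minimized at a vertex, so $\sum_th_t\ge ap+1-q^\theta$. By \eqref{eq:sumh},
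\[
W\ge ap-q^\theta+q^{a+\theta}=\ell_a(F)=\psi(F).
\]
Finally, $1-q^\theta\ge p\theta$ by concavity, so
\[
\psi(F)=w_a+(1-q^a)(1-q^\theta)\ge w_a+(1-q^a)p\theta=w(a+\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We use the Chernoff bound and the standard lower bound on the probability of a type \cite[Chapter~11]{ct}. For $0<x<p$ and integers $0\le m\le d$,
\begin{equation}
\Pr(S\le xd)\le e^{-dD(x\|p)},\qquad \Pr(S=m)\ge\frac{e^{-dD(m/d\|p)}}{d+1}. \label{eq:binom}
\end{equation}

\textbf{Achievability.} If at least $K$ slots of a block are received, the first $K$ unseen symbols are decoded. They include all unseen symbols of the first undelivered packet, so that packet is delivered. Fewer than $K$ slots arrive with probability $\Pr(S\le rd)\le e^{-\lambda d}$, independently across blocks. Hence the scheme sustains $\lambda$.

When $S$ slots arrive, the dimension grows by $\min(S,K)+(K-1)S$. The waste is therefore
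\[
W=\E(S-K)^+=dp-K+\E(K-S)^+\le dp-K+Ke^{-\lambda d}.
\]
Lemma~\ref{lem:thpt} and the strong law give $\tau=p-W/(Kd)$. Part (a) follows from $K>rd$.

\textbf{Converse.} We first show that
\begin{equation}
\tau d\le\sup_jJ_j. \label{eq:info}
\end{equation}
We may assume $\tau>0$. Take $0<\tau'<\tau$ and $M=\lfloor\tau'nd\rfloor$. Given everything the receiver knows after $n$ blocks, the entropy of $(s_1,\dots,s_M)$ is at most $M\Pr(I_{nd}<M)=o(M)$. The seed and the erasures are independent of the stream. So by the chain rule,
\[
M-o(M)\le H(O_1,\dots,O_n\mid X_1,\dots,X_n,\text{seed})\le\sum_{j\le n}J_j.
\]
Letting $n\to\infty$ and then $\tau'\to\tau$ proves \eqref{eq:info}.

Fix $j$. Since the scheme is oblivious, we may compute $J_j$ on the history in which all earlier slots were erased. On that history the first undelivered packet is $s_1$. Let $Y_1,\dots,Y_d$ be the letters sent in block $j$, and let $Y_B=(Y_t)_{t\in B}$. These letters are independent of $X_j$. All entropies below are also conditioned on the seed, so $J_j=\sum_B\Pr(X_j=B)H(Y_B)$.

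Averaging over the sets $B$ of size $i$, let $f_i$ be the mean probability that $Y_B$ and the seed do not determine $s_1$. Let $g_i$ be the mean of $i-H(Y_B\mid s_1)$. We establish three facts, for $1\le m\le d$.

First, $f_i$ is non-increasing, and $\E f_S\le e^{-\lambda d}$ because the scheme sustains $\lambda$. Hence
\begin{equation}
f_m\le e^{-\lambda d}/\Pr(S\le m). \label{eq:f}
\end{equation}

Second, $H(s_1\mid Y_B)$ is at most the probability that $s_1$ is undetermined, and $H(Y_B)\le|B|$. Thus $|B|-H(Y_B\mid s_1)\ge I(s_1;Y_B)$, and averaging gives
\begin{equation}
g_m\ge1-f_m. \label{eq:g}
\end{equation}

Third, $g_{i+1}-g_i$ is the average, over permutations $\pi$ of the slots, of
\[
1-H\big(Y_{\pi(i+1)}\mid Y_{\pi(1)},\dots,Y_{\pi(i)},s_1\big).
\]
This average is non-negative. It is non-decreasing in $i$, by symmetry and because conditioning reduces entropy. As $g_0=0$, it follows that $g_i\ge0$ for all $i$ and $g_i\ge(i/m)g_m$ for $i\ge m$.

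Since $H(Y_B)\le1+H(Y_B\mid s_1)$, we have $J_j\le1+dp-\E g_S$. Combining the three facts,
\begin{equation}
dp-J_j\ge\Big(1-\frac{e^{-\lambda d}}{\Pr(S\le m)}\Big)\frac{\E[S\,\one\{S\ge m\}]}{m}-1. \label{eq:oneblock}
\end{equation}

The derivative of $D(\cdot\|p)$ at $r$ is $-\kappa$, where $\kappa=\log\frac{p(1-r)}{rq}>0$. Choose $m=\lceil rd+(4/\kappa)\log d\rceil$. For large $d$ the derivative is at most $-\kappa/2$ on $[r,m/d]$, so $dD(m/d\|p)\le\lambda d-2\log d$. By \eqref{eq:binom}, the first factor in \eqref{eq:oneblock} is at least $1-2/d$. The second factor is at least
\[
\frac{dp}{m}-\Pr(S<m)=\frac pr-O\Big(\frac{\log d}{d}\Big),
\]
because $m/d\to r<p$ makes $\Pr(S<m)$ exponentially small. Hence $J_j\le dp-(p-r)/r+O(d^{-1}\log d)$, uniformly in $j$, the scheme and the alphabet. Now apply \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\textbf{Converse.} Let $\Phi_j$ be the probability that block $j$ delivers nothing, given the seed and the earlier feedback. An unproductive block delivers nothing, so $q^d\le F_j\le\Phi_j\le1$. The age $A_j$ is determined by the same conditioning, and
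\begin{equation}
\Pr(A_{j+1}=k+1)=\E\big[\Phi_j\one\{A_j=k\}\big]. \label{eq:age}
\end{equation}
Averaging over $j$ gives $q^du_k\le u_{k+1}\le u_k$. In particular every $u_k$ is positive.

For each $k$ choose $a_k$ attaining the maximum in \eqref{eq:psi} at $u_{k+1}/u_k$. Each $\ell_a$ is non-increasing, so Lemma~\ref{lem:block} gives $W_j\ge\ell_a(F_j)\ge\ell_a(\Phi_j)$ for all $a$. Apply this with $a=a_k$ on the event $A_j=k$ for $k\le m$, and use $W_j\ge0$ elsewhere. By \eqref{eq:age},
\[
\E W_j\ge\sum_{k=0}^m\Big[a_kp\Pr(A_j=k)-(q^{-a_k}-1)\Pr(A_{j+1}=k+1)\Big].
\]
Averaging over $j$,
\[
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\E W_j\ge\frac1\mu\sum_{k=0}^mu_k\,\psi\Big(\frac{u_{k+1}}{u_k}\Big).
\]
Let $m\to\infty$ and apply \eqref{eq:tau}.

\textbf{Achievability for $K=1$.} For each $k$ write
\[
u_{k+1}/u_k=\sigma q^a+(1-\sigma)q^{a+1},\qquad a\in\{0,\dots,d-1\},\quad \sigma\in[0,1].
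\]
At age $k$ use $\R_a$ with probability $\sigma$ and $\R_{a+1}$ otherwise, with fresh randomness in each block. When $K=1$, a block delivers a packet exactly when it is productive. So a block at age $k$ delivers nothing with probability $u_{k+1}/u_k$, and its mean waste is $\psi(u_{k+1}/u_k)$.

By \eqref{eq:fresh}, the delivering blocks cut the process of ages and rank increases into independent, identically distributed cycles. A cycle reaches age $k$ with probability $u_k$. Its mean length is $\mu$, and its mean rank increase is $\mu(dp-\Psi(u))$. Apply the strong law to the cycles. Almost surely, age $k$ has frequency $u_k/\mu$, productive blocks have frequency $1/\mu$, and the rank grows by $dp-\Psi(u)$ per block. Bounded convergence shows that the profile is $u$. By Lemma~\ref{lem:thpt}, the throughput is
\[
\tau_1=p-\Psi(u)/d.
\]
It is positive because $\Psi(u)\le w_d<dp$.

\textbf{Achievability for $K\ge2$.} If $\Psi(u)=0$, apply the preceding scheme to whole packets. Otherwise fix $\tau$ with $\tau_1\le\tau<p-\Psi(u)/(Kd)$, and set $\beta=\tau_1/\tau\in(0,1]$. The upper bound on $\tau$ is equivalent to
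\begin{equation}
(K-\beta)\tau<(K-1)p. \label{eq:slack}
\end{equation}

Mark packet $i$ if $\lfloor i\beta\rfloor>\lfloor(i-1)\beta\rfloor$. The first symbols of the marked packets form substream~1, and all other symbols form substream~2. Send substream~1 in lane~1 with the scheme for $K=1$, driven by that substream's own age. Send substream~2 in the other $K-1$ lanes with $\R_1$. By Lemma~\ref{lem:thpt}, their decoded prefixes grow almost surely at $\tau_1$ and $(K-1)p$ symbols per slot.

The first $i$ packets contain $\beta i+O(1)$ symbols of substream~1 and $(K-\beta)i+O(1)$ symbols of substream~2. After $n$ slots, the first undecoded symbols of the two substreams therefore lie in packets numbered
\[
\tau n+o(n)\qquad\text{and}\qquad\frac{(K-1)p}{K-\beta}\,n+o(n).
\]
By \eqref{eq:slack}, the first number is almost surely the smaller one for all large $n$. So the throughput is $\tau$. Distinct symbols of substream~1 lie in distinct packets. Hence, from some block on, a block delivers a packet exactly when it is productive for substream~1. The age of the stream then eventually equals that of substream~1, and the profile is $u$.
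\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pref}]
By Theorem~\ref{thm:adapt}, $Kd(p-\tau^*(C))$ is the infimum of $\Psi(u)$ over feasible profiles with $u_k\le Cq^{\alpha k}$.

If $C=1$, then $\mu\le1/(1-q^\alpha)$. Since $\psi$ is convex and non-increasing,
\[
\Psi(u)\ge\psi(1-1/\mu)\ge\psi(q^\alpha).
\]
Equality holds for $u_k=q^{\alpha k}$.

For the upper bound, let $m\ge0$ be the largest integer with $q^{-(\alpha-1)m}\le C$. Take $u_k=q^k$ for $k\le m$ and $u_k=q^{m+\alpha(k-m)}$ for $k\ge m$. This profile is feasible, and $q^{\alpha k}\le u_k\le Cq^{\alpha k}$. Thus $\mu\ge1/(1-q^\alpha)$. Since $\psi(q)=0$,
\[
\Psi(u)=\frac{\psi(q^\alpha)\,q^m}{\mu(1-q^\alpha)}\le\psi(q^\alpha)\,q^m\le\frac{\psi(q^\alpha)}{q}\,C^{-1/(\alpha-1)}.
\]

For the lower bound, take any feasible profile with $u_k\le Cq^{\alpha k}$. Put $\delta_k=(q/p)\,u_k\psi(u_{k+1}/u_k)\ge0$ and $\Delta=\sum_k\delta_k=(q/p)\mu\Psi(u)$. The inequality $\psi\ge\ell_1$ says that $u_{k+1}\ge qu_k-\delta_k$. Iterating,
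\begin{equation}
u_m\ge q^{m-k}u_k-\Delta\qquad\text{for }0\le k\le m. \label{eq:iter}
\end{equation}
Now let $m\ge1$ be the least integer with $Cq^{(\alpha-1)m}\le1/2$, so that $u_k\le q^k/2$ for $k\ge m$. Taking $k=0$ in \eqref{eq:iter} gives $\Delta\ge q^m/2\ge u_m$. It follows that $u_k\le2\Delta q^{k-m}$ for all $k$: use \eqref{eq:iter} when $k\le m$, and $u_k\le q^k/2$ when $k>m$. Summing over $k$,
\[
\mu\le\frac{2\Delta}{p\,q^m}=\frac{2\mu\Psi(u)}{p^2q^{m-1}}.
\]
Thus $\Psi(u)\ge p^2q^{m-1}/2$. The minimality of $m$ gives $q^{m-1}>(2C)^{-1/(\alpha-1)}$, which completes the proof.
\end{proof}

\end{document}
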